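\documentclass{article}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{ass}{Assumption}
\newtheorem{defn}{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\En}{\mathcal E}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\osc}{osc}

\title{On the Convergence of Policy Gradient Methods\\ with Slowly Increasing Discount Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policy gradient algorithms commonly discount future rewards even though their objective is undiscounted.
The resulting bias is known to be harmless if the discount factor $\gamma$ approaches $1$ at a sufficiently fast polynomial rate, or if the parameters stay bounded, which fails for typical softmax policies.
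We show that a polylogarithmic rate suffices, with no bound on the parameters, for smooth policies that are definable in an o-minimal structure.
With probability one the objective converges and every limit point is stationary.
With a damped step size the result covers deep softmax networks, and for log-linear policies any rate suffices.
For arbitrary smooth policies, in contrast, we show that a nondecreasing schedule guarantees convergence exactly when $\sum_i \alpha_i(1-\gamma_i)^2<\infty$, where $\alpha_i$ is the step size.
\end{abstract}

\section{Introduction}

\emph{Policy gradient methods} improve a parameterized policy by moving its parameters along an estimate of the gradient of the expected return \citep{sutton2000}.
To control variance, most implementations weight future rewards by powers of a \emph{discount factor} $\gamma$.
The expected update, called the \emph{discounted approximation}, is biased \citep{thomas2014} and in general is not a gradient field \citep{nota2020}.
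\citet{nota2022} proved that the guarantees of gradient ascent on the undiscounted objective are restored if $1-\gamma_i=O(\alpha_i)$, where $\alpha_i$ is the step size at iteration $i$.
Such a schedule gives up discounting quickly, so it is natural to ask how slowly $\gamma_i$ may approach $1$.

The literature on biased gradient methods offers two answers.
The usual descent estimate \citep[see][]{ajalloeian2020,karandikar2023} charges each step for the square of its bias, which leads to the weaker condition $\sum_i\alpha_i(1-\gamma_i)^2<\infty$.
\citet{tadic2017} allow the bias to vanish at any rate for sufficiently smooth objectives, but only on the event that the iterates are bounded; see \citet{bolte2024} for related nonsmooth results.
Boundedness is a serious restriction here, since a softmax policy can become deterministic only as its parameters diverge.
Moreover, the underlying argument uses Sard's theorem, which fails at infinity: the function $x/\sqrt{1+x^2+y^2}$ approaches each of its values along a sequence on which its gradient tends to zero.
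For fixed $\gamma$ and the discounted objective, \citet{wang2025} prove global convergence for tabular policies, and for general policies they bound the limit inferior of the gradient norm by $O(1-\gamma)$.

In this paper, we prove convergence without assuming bounded iterates whenever
\[
1-\gamma_i=O\big((\ln\tau_i)^{-K}\big),\qquad \tau_i\coloneqq 3+\sum_{j<i}\alpha_j,
\]
where $K$ depends only on the number of parameters (Theorem~\ref{thm:main}).
The policy must be \emph{definable}, as is any policy given by a finite formula in arithmetic operations, exponentials and logarithms.
To compare the conditions, take $\alpha_i\sim i^{-a}$ with $1/2<a<1$ and $1-\gamma_i\sim i^{-b}$.
Nota's theorem requires $b\ge a$, and the descent estimate requires $b>(1-a)/2$.
Ours allows every $b>0$, and even $1-\gamma_i\sim(\ln i)^{-K}$.
It also allows sampled updates and policies whose derivatives grow polynomially.
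We then show that definability cannot be dropped: every nondecreasing schedule with $\sum_i\alpha_i(1-\gamma_i)^2=\infty$ fails for some smooth policy with one parameter (Proposition~\ref{prop:counter}).

The proof uses the form of the bias as well as its size.
The bias is a combination, with small coefficients, of the gradients of the action probabilities.
We show that such a perturbation can lower a definable objective only by an amount polylogarithmic in the elapsed time.
To do so we test the dynamics against Lipschitz vector fields along which the policy changes slowly.
Fields of this kind originate in the theory of Lipschitz stratifications \citep{mostowski1985,parusinski1994}, which \citet{lai2025} applied to subgradient methods.
That theory requires polynomially bounded structures \citep[see][]{halupczok2018} and so excludes the exponential.
We instead obtain the fields, with a logarithmic loss, from a selection theorem of \citet{fefferman2018}.

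\section{Background}

\subsection{Notation}

We consider an episodic \emph{Markov decision process} (MDP) with finite sets of states $\mathcal S$ and actions $\mathcal A$, horizon $T$, and rewards bounded in absolute value by $R_{\max}$.
The state, action and reward at time $t$ are $S_t$, $A_t$ and $R_t$.
Actions are drawn from a policy $\pi_\theta$ with parameters $\theta\in\R^n$, and the \emph{objective} is
\[
J(\theta)=\E\Big[\sum_{t=0}^{T-1}R_t\,\Big|\,\pi_\theta\Big].
\]
We write $\pi(\theta)\in[0,1]^{\mathcal S\times\mathcal A}$ for the vector of all action probabilities and $D\pi(\theta)$ for its Jacobian.
Summing over trajectories shows that $J(\theta)$ is a polynomial in $\pi(\theta)$.

Norms are Euclidean.
We write $\Lip(w)$ for the Lipschitz constant of a map $w$, $\osc_X g$ for $\sup_X g-\inf_X g$, and $|I|$ for the Lebesgue measure of $I\subset\R$.

\subsection{Policy Gradient Methods}

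The discounted approximation is
\begin{equation}\label{eq:approx}
\hat\nabla(\theta,\gamma)\coloneqq\E\Big[\sum_{t=0}^{T-1}\nabla\ln\pi_\theta(A_t|S_t)\sum_{k=t}^{T-1}\gamma^{k-t}R_k\,\Big|\,\pi_\theta\Big].
\end{equation}
By the policy gradient theorem, $\hat\nabla(\theta,1)=\nabla J(\theta)$.
We make the following assumption throughout.

\begin{ass}\label{ass:smooth}
The probabilities $\pi_\theta(a|s)$ are positive and continuously differentiable in $\theta$.
There are constants $B,q\ge0$ such that, with $\lambda(\theta)\coloneqq(1+\|\theta\|)^q$,
\[
\|\nabla\ln\pi_\theta(a|s)\|\le B\lambda(\theta),\qquad
\|D\pi(\theta)-D\pi(\theta')\|\le B\lambda(\theta)^2\|\theta-\theta'\|
\]
for all $s$, $a$ and all $\theta,\theta'$ with $\|\theta-\theta'\|\le1$.
\end{ass}

It follows that $D\pi$ and $\nabla J$ are $O(\lambda(\theta))$ in norm and $O(\lambda(\theta)^2)$-Lipschitz near $\theta$.
The case $q=0$ is the setting of \citet{nota2022}, with the smoothness used in his proof made explicit.
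It includes the \emph{log-linear} policies $\pi_\theta(a|s)\propto\exp\ip{\theta}{\varphi(s,a)}$ with arbitrary features $\varphi$.
Softmax policies computed by feedforward networks with tanh, sigmoid or softplus activations satisfy the assumption for some $q$, because the first two derivatives of their logits grow polynomially.

We study the method
\begin{equation}\label{eq:method}
\theta_{i+1}=\theta_i+\frac{\alpha_i}{\lambda(\theta_i)^2}\,\hat g_i,
\end{equation}
where $\theta_0$, $\alpha_i$ and $\gamma_i\in[0,1]$ are deterministic.
For $q=0$ the denominator equals $1$.

\begin{ass}\label{ass:step}
The step sizes are positive, $\sum_i\alpha_i=\infty$, and $\sum_i\alpha_i^2<\infty$.
\end{ass}

\begin{ass}\label{ass:noise}
Let $\mathcal F_i$ be generated by $\hat g_0,\dots,\hat g_{i-1}$.
Then $\E[\hat g_i|\mathcal F_i]=\hat\nabla(\theta_i,\gamma_i)$ and $\|\hat g_i\|\le B'\lambda(\theta_i)$ for some constant $B'$.
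\end{ass}

Assumption~\ref{ass:noise} holds for the exact update $\hat g_i=\hat\nabla(\theta_i,\gamma_i)$.
It also holds when $\hat g_i$ is the sum inside the expectation in \eqref{eq:approx}, evaluated on one new episode.
The result that we improve is the following, which was derived from a theorem of \citet{bertsekas2000}.

\begin{thm}[\citealp{nota2022}]\label{thm:nota}
Suppose that Assumptions~\ref{ass:smooth} and~\ref{ass:step} hold with $q=0$, that the updates are exact, and that $1-\gamma_i=O(\alpha_i)$.
Then $J(\theta_i)$ converges, $\nabla J(\theta_i)\to0$, and all limit points of $\theta_i$ are stationary.
\end{thm}

\subsection{Definable Functions and Lipschitz Selections}

An \emph{o-minimal structure} is a collection of subsets of the spaces $\R^k$ that contains the semialgebraic sets, is closed under Boolean operations, products and projections, and contains no subsets of $\R$ other than finite unions of points and intervals.
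Its members, and the maps whose graphs are members, are called \emph{definable}.
We call the policy definable if $\theta\mapsto\pi(\theta)$ is definable in some o-minimal structure.
There is such a structure containing the exponential \citep{wilkie1996}, so all of the policies mentioned above are definable.

We use three standard facts \citep{dries1996,dries1998}.
\begin{enumerate}
\item[(D1)] Sets described by first-order formulas in definable maps are definable. In particular, for a definable policy, $J$, $\nabla J$ and $D\pi$ are definable.
\item[(D2)] For a definable set $\Omega\subset\R^k\times\R^l$, there is a definable map $y$ on the projection of $\Omega$ to $\R^k$ such that $(z,y(z))\in\Omega$.
\item[(D3)] For a definable real function $u$ on a subset of $\R^k\times\R$, there is an integer $\nu$ with the following property. For every $z\in\R^k$, the domain of $u(z,\cdot)$ is a union of at most $\nu$ points and open intervals, and $u(z,\cdot)$ is $C^1$ and monotone on each of the intervals.
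\end{enumerate}
By (D3), if $u(z,\cdot)$ takes values in $[a,b]$, then
\begin{equation}\label{eq:variation}
\int|\partial_cu(z,c)|\,dc\le\nu(b-a),\qquad
\int\frac{|\partial_cu(z,c)|}{u(z,c)}\,dc\le\nu\ln\frac ba\quad(\text{if }a>0),
\end{equation}
where the integrals run over the domain and $\nu$ does not depend on $z$.
Our last tool reduces the construction of a Lipschitz map to boundedly many points.

\begin{thm}[{\citealp[Theorem 1.1]{fefferman2018}}]\label{thm:fs}
Let $F$ assign a nonempty compact convex set $F(y)\subset\R^n$ to each point $y$ of a metric space, and let $\Lambda>0$.
Suppose that on every subset with at most $2^n$ points there is a $\Lambda$-Lipschitz map $w$ with $w(y)\in F(y)$.
Then there is such a map on the whole space with Lipschitz constant at most $C_n\Lambda$, where $C_n$ depends only on $n$.
\end{thm}

\section{Cumulative Effect of the Bias}

In this section, we bound the total decrease in $J$ that the bias can cause over a long period.
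The letter $C$ denotes constants that depend only on the MDP and the policy class and may change from line to line.
We begin by writing the $O(1-\gamma)$ bias bound of \citet{nota2022} in a form that retains the Jacobian of the policy.

\begin{lemma}\label{lem:bias}
For all $\theta$ and $\gamma\in[0,1]$ there is a vector $h$ such that
\[
\hat\nabla(\theta,\gamma)=\nabla J(\theta)+D\pi(\theta)^\top h,\qquad \|h\|\le(1-\gamma)|\mathcal A|T^3R_{\max}.
\]
\end{lemma}
\begin{proof}
Let $Q_{\gamma,t}(s,a)$ be the expected discounted return after taking action $a$ in state $s$ at time $t$. Then
\[
\hat\nabla(\theta,\gamma)=\sum_{s,a}\nabla\pi_\theta(a|s)\sum_{t=0}^{T-1}\Pr(S_t=s)\,Q_{\gamma,t}(s,a).
\]
Take $h_{s,a}=\sum_t\Pr(S_t=s)(Q_{\gamma,t}-Q_{1,t})(s,a)$.
Since $1-\gamma^k\le k(1-\gamma)$, we have $|Q_{\gamma,t}-Q_{1,t}|\le(1-\gamma)T^2R_{\max}$.
Summing over $s$, $a$ and $t$ gives the bound.
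\end{proof}

For the rest of the section the policy is definable, and $s$ and $t$ denote real times.
We study continuous curves that follow a direction of the above form, up to an error $e$ that will later absorb noise and discretization.

\begin{defn}\label{def:curve}
Let $1/N\le\epsilon\le1$.
An \emph{$(N,\epsilon)$-curve} is an $N$-Lipschitz map $x$ from a compact interval of length at most $N$ to $\R^n$ with two properties.
First, $\nabla J$ and $D\pi$ are bounded by $N$ and are $N$-Lipschitz on the convex hull of its image.
Second, for measurable functions $h$ and $e$, almost everywhere,
\begin{equation}\label{eq:curve}
\dot x=\nabla J(x)+D\pi(x)^\top h+e,\qquad\|h\|\le\epsilon.
\end{equation}
We write $\En(I)\coloneqq\int_I\|e\|^2dt$.
\end{defn}

Fix such a curve, and note that $\|e\|\le3N$.
All time intervals below are compact subintervals of its domain.
Put $L\coloneqq\lceil\ln N\rceil$.
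We always assume that $N$ exceeds a threshold depending only on the MDP and the policy class, so that $L$ is larger than the constants that arise and the fixed powers of $L$ that arise are smaller than $N$.
For $\|p\|\le N^2$ define the \emph{tilted objective} $J_p(\theta)\coloneqq J(\theta)-\ip p\theta$. Then \eqref{eq:curve} reads
\begin{equation}\label{eq:tilted}
\dot x=\nabla J_p(x)+D\pi(x)^\top h+(e+p).
\end{equation}

The next lemma is the only place where definability is used.
It provides vector fields that cross the level sets of a function $g$ while changing the policy slowly.

\begin{lemma}\label{lem:field}
Let $\|p\|\le N^2$, and let $g$ be either $J_p$ or $\ip v\cdot$ for a unit vector $v$.
Let $\ell,\omega,\delta\in[N^{-10},N^{10}]$, and let $X$ be a nonempty subset of the image of $x$ with $\diam X\le\ell$ and $\osc_XJ_p\le\omega$.
Divide an interval $U$ of length $\delta$ into $W\le N$ equal closed pieces.
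For at least half of the pieces $U'$, there is $w:\R^n\to\R^n$ with $\Lip(w)\le CL/\delta$ such that, on $X\cap g^{-1}(U')$,
\begin{equation}\label{eq:field}
\begin{aligned}
|\ip{\nabla g}{w}-1|&\le C/W, &\qquad \|w\|&\le C\ell/\delta,\\
|\ip{\nabla J_p}{w}|&\le C\omega/\delta, & \|D\pi\,w\|&\le C/\delta.
\end{aligned}
\end{equation}
\end{lemma}
\begin{proof}
As in the proof of the gradient inequality of \citet{kurdyka1998}, we follow a definable curve of worst cases across the levels of $g$.
Fix $x_*\in X$, put $\sigma=N^{-50}$, and for $c\in U$ let
\[
Y_c=\{y:\ \|y-x_*\|\le\ell,\ |J_p(y)-J_p(x_*)|\le\omega,\ |g(y)-c|\le\delta/W\}.
\]
A \emph{configuration} at $c$ is a tuple $(y_1,\dots,y_{2^n})$ of points of $Y_c$, any two of which are equal or at least $\sigma$ apart.
Given $b>0$, call it \emph{movable} if there are vectors $w_j$ that satisfy \eqref{eq:field} at $y_j$ with $b$ in place of $C$, and also
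\[
\|w_j-w_k\|\le(bL/\delta)\|y_j-y_k\|\quad\text{for all }j,k.
\]
Let $Z$ be the set of $c\in U$ at which some configuration is not movable.

Regard $x_*,p,v,\ell,\omega,\delta,W,L,\sigma,b$ and the endpoints of $U$ as free real parameters.
By (D1) and (D2), we can choose a configuration $(y_j(c))_j$ that is not movable for each $c\in Z$, definably in $c$ and the parameters jointly.
The constants in the following applications of \eqref{eq:variation} are therefore independent of all the parameters, including $b$.

The derivatives $y_j'(c)$ exist at all but finitely many $c\in Z$.
The function $g(y_j(c))-c$, each coordinate of $y_j(c)$, the function $J_p(y_j(c))$, and each coordinate of $\pi(y_j(c))$ take values in intervals of length $2\delta/W$, $2\ell$, $2\omega$ and $1$, respectively.
By \eqref{eq:variation} and the chain rule, each of
\[
W|\ip{\nabla g(y_j)}{y_j'}-1|,\quad \frac\delta\ell\|y_j'\|,\quad \frac\delta\omega|\ip{\nabla J_p(y_j)}{y_j'}|,\quad \delta\|D\pi(y_j)y_j'\|
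\]
has integral at most $C\delta$ over $Z$.
Next let $d=y_j-y_k$.
On the set where $d=0$, we have $d'=0$ except at finitely many points.
Elsewhere $\sigma\le\|d\|\le2\ell$, and
\[
\frac{\|d'\|}{\|d\|}\le\frac{\big|\|d\|'\big|}{\|d\|}+\Big\|\Big(\frac d{\|d\|}\Big)'\Big\|.
\]
By \eqref{eq:variation}, the right side has integral at most $C\ln(2\ell/\sigma)+C\le CL$.
So $\delta\|d'\|/(L\|d\|)$, taken to be $0$ where $d=0$, also has integral at most $C\delta$.

The sum of all these integrands thus has integral at most $C_1\delta$, with $C_1$ independent of $b$.
It exceeds $b$ almost everywhere on $Z$, since otherwise $w_j=y_j'(c)$ would show that the configuration is movable.
Choosing $b=2C_1$ gives $|Z|\le\delta/2$.
Hence at least half of the pieces $U'$ contain a point $c\notin Z$.
For such a piece, $X'\coloneqq X\cap g^{-1}(U')$ is contained in $Y_c$.

Take a maximal $\sigma$-separated subset of $X'$.
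At each of its points, the vectors satisfying \eqref{eq:field} with constant $b$ form a compact convex set.
Any $2^n$ of its points, with repetition allowed, form a movable configuration.
Theorem~\ref{thm:fs} gives a selection $w$ on this subset with $\Lip(w)\le CL/\delta$.
Extend each coordinate of $w$ to $\R^n$ with the same Lipschitz constant.
Every point of $X'$ is within $\sigma$ of a point of the subset, and passing between the two changes the left sides of \eqref{eq:field} by at most $CN^{21}\sigma$.
Since $1/W$, $\ell/\delta$, $\omega/\delta$ and $1/\delta$ are at least $N^{-20}$, \eqref{eq:field} holds on $X'$.
\end{proof}

We will integrate these fields along the curve, which may oscillate rapidly.
The dyadic argument of \citet{young1936} compares such an integral with the net displacement.

\begin{lemma}\label{lem:young}
Let $I=[s,t]$ and $H\ge1/N$, and suppose that $\|x(t')-x(s')\|^2\le H|t'-s'|$ for all $s',t'\in I$.
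For every Lipschitz $w:\R^n\to\R^n$,
\[
\Big|\int_I\ip{w(x)}{\dot x}-\ip{w(x(s))}{x(t)-x(s)}\Big|\le CL\Lip(w)H|I|.
\]
\end{lemma}
\begin{proof}
Let $\Sigma_k=\sum_j\ip{w(x(t_j))}{x(t_{j+1})-x(t_j)}$, where the $t_j$ divide $I$ into $2^k$ equal parts.
Inserting the midpoint $t'$ of $[t_j,t_{j+1}]$ adds $\ip{w(x(t'))-w(x(t_j))}{x(t_{j+1})-x(t')}$, which is at most $\Lip(w)H|I|2^{-k-1}$ in absolute value.
Thus $|\Sigma_{k+1}-\Sigma_k|\le\Lip(w)H|I|$.
The integral differs from $\Sigma_k$ by at most $\Lip(w)N^2|I|^22^{-k}$.
For $k=6L$ we have $2^k\ge N^4$, so this is at most $\Lip(w)H|I|$.
\end{proof}

We now show that the hypothesis of Lemma~\ref{lem:young} holds with a small $H$ whenever the tilted objective varies little.

\begin{lemma}\label{lem:speed}
Let $\|p\|\le N^2$, let $I$ be an interval, and put
\[
\omega=\epsilon+\osc_{x(I)}J_p+\int_I\|e+p\|^2dt.
\]
Then $\|x(t)-x(s)\|^2\le L^{6n+6}\omega|t-s|$ for all $s,t\in I$.
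\end{lemma}
\begin{proof}
Note that $1/N\le\omega\le N^{10}$.
Put $W=L^3$ and $\kappa([s,t])=\|x(t)-x(s)\|^2/(t-s)$.
Call an interval \emph{extremal} if none of its subintervals has larger $\kappa$.
Since $\kappa$ is continuous and tends to $0$ with the length, its maximum over the subintervals of any interval is attained, and a maximizer is extremal.

Suppose that the lemma fails.
We construct extremal intervals $I\supset I_0\supset\dots\supset I_n$, with $I_k=[s_k,t_k]$, such that
\[
\kappa(I_k)\ge W^{2(n-k)+2}\omega.
\]
The failure of the lemma provides $I_0$.
Given $I_k$, write $x(t_k)-x(s_k)=\ell_kv_k$ with $\ell_k>0$ and $\|v_k\|=1$.
Extremality gives $\diam x(I_k)=\ell_k$.
Also $N^{-2}\le\ell_k\le N^2$, because $\kappa(I_k)\le N\ell_k$.

For $k<n$, apply Lemma~\ref{lem:field} with $g=\ip{v_k}{\cdot}$, $X=x(I_k)$, $\ell=\delta=\ell_k$ and $U=[g(x(s_k)),g(x(t_k))]$.
We obtain a piece $U'$ and a field $w_k$.
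On some subinterval of $I_k$, $g(x)$ passes from one end of $U'$ to the other while staying in $U'$.
Stop this subinterval when $x$ first reaches distance $\ell_k/W$ from its starting point.
The resulting interval has $\kappa\ge\kappa(I_k)/W^2$.
Let $I_{k+1}$ maximize $\kappa$ within it.
Then $\ell_{k+1}\le2\ell_k/W$, $\Lip(w_k)\le CL/\ell_k$, and on $x(I_{k+1})$,
\[
\ip{v_k}{w_k}\ge\tfrac12,\qquad\|w_k\|\le C,\qquad|\ip{\nabla J_p}{w_k}|+\epsilon\|D\pi\,w_k\|\le C\omega/\ell_k.
\]

Let $j>k$.
Since $\omega|I_j|\le\ell_j^2/W^2$, equation \eqref{eq:tilted} and the Cauchy--Schwarz inequality give
\[
\Big|\int_{I_j}\ip{w_k(x)}{\dot x}\Big|\le\frac{C\omega|I_j|}{\ell_k}+C\sqrt{\omega|I_j|}\le\frac{C\ell_j}{W}.
\]
Apply Lemma~\ref{lem:young} on $I_j$ with $H=\kappa(I_j)$.
Its error term is at most $CL^2\ell_j^2/\ell_k\le C\ell_j/L$, so $|\ip{w_k(x(s_j))}{v_j}|\le C/L$.
Fix $z\in x(I_n)$.
As $\|w_k(z)-w_k(x(s_j))\|\le CL\ell_j/\ell_k$, we also have $|\ip{w_k(z)}{v_j}|\le C/L$.

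Put $w_n\equiv v_n$, and consider the matrix $(\ip{w_k(z)}{v_j})_{0\le k,j\le n}$.
Its entries are bounded by $C$, those on the diagonal are at least $1/2$, and those above the diagonal are bounded by $C/L$.
Its determinant is therefore at least $2^{-n-1}-C/L>0$.
This is impossible, because the $n+1$ vectors $v_j\in\R^n$ are linearly dependent.
\end{proof}

We can now prove the central estimate.
The usual descent estimate charges the bias an amount proportional to $\epsilon^2$ times the elapsed time.
Here the charge is $\epsilon$ times a power of $\ln N$.

\begin{prop}\label{prop:loss}
Let the policy be definable, and put $K_0=18(n+1)^4$.
For all sufficiently large $N$, every $(N,\epsilon)$-curve and all $s\le t$,
\[
J(x(s))-J(x(t))\le L^{K_0}\epsilon+16^{n+1}\En([s,t]).
\]
\end{prop}

The idea is as follows.
During a decrease of $J$, Lemma~\ref{lem:field} yields a field along which $J$ has nearly constant slope, and the curve essentially moves uphill in that direction.
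Tilting $J$ to remove this slope therefore preserves the decrease.
After $n$ tilts no direction is left in which a decrease can occur.

\begin{proof}
Call an interval a \emph{fall of size $\delta$} for $g$ if, on it, $g(x)$ is largest at the left endpoint, smallest at the right endpoint, and these values differ by $\delta$.
By continuity, an interval over which $g(x)$ loses at least $\delta$ contains a fall of size $\delta$.
If the range of a fall is divided into pieces, then the fall contains falls with disjoint interiors whose ranges are those pieces.

Put
\[
G=L^{6n+8},\qquad M=G^{n+1},\qquad W=M^{3n+1},\qquad\beta_k=M^{3k}/W.
\]
Then $(2W)^{n+1}\le L^{K_0}$, and $1/W\le\beta_k\le1/M$ for $0\le k\le n$.
Suppose that the proposition fails, and let $\delta_0=J(x(s))-J(x(t))$ and $\delta_k=\delta_0/(2W)^k$.
Then $W\epsilon\le\delta_k\le N^3$ for $0\le k\le n$.

\emph{Stage $k$} consists of an interval $I$, a number $r>0$, orthonormal vectors $v_1,\dots,v_k$, a vector $p$ in their span, and Lipschitz fields $u_1,\dots,u_k$ on $\R^n$.
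Writing $\delta=\delta_k$ and $\beta=\beta_k$, we require:
\begin{enumerate}
\item[(i)] $I$ is a fall of size $\delta$ for $J_p$, and $\diam x(I)\le r\delta$;
\item[(ii)] $\En(I)\le16^{k-n-1}\delta$, \ $\|p\|^2|I|\le G^k\delta$, \ and $\|p\|\le(3^k-1)N$;
\item[(iii)] for $j\le k$, each of the following is at most $\beta$ on $x(I)$:
\[
\|u_j-v_j\|,\qquad r|\ip{\nabla J_p}{u_j}|,\qquad r\epsilon\|D\pi\,u_j\|,\qquad r\delta\Lip(u_j).
\]
\end{enumerate}
Stage $0$ exists: take a fall of size $\delta_0$ in $[s,t]$, $p=0$, and $r=\diam x(I)/\delta_0$.
We show that stage $k$ yields stage $k+1$ if $k<n$, and a contradiction if $k=n$.

\emph{Step 1: a new direction.}
Apply Lemma~\ref{lem:field} with $g=J_p$, $X=x(I)$, $\ell=\diam X$, $\omega=\delta$, and $U$ the range of the fall.
This is allowed because $\|\nabla J_p\|\le3^kN$ on the convex hull of $X$, which gives $N^{-3}\le\ell\le N^2$.
At least $W/2$ of the pieces come with a field.
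Among the corresponding falls $I'$, at most $W/8$ have $\En(I')>8\En(I)/W$, and at most $W/8$ have $|I'|>8|I|/W$.
So one of them, of size $\delta'=\delta/W$, satisfies
\begin{equation}\label{eq:small}
\En(I')\le8\cdot16^{k-n-1}\delta'\le\delta',\qquad\|p\|^2|I'|\le8G^k\delta'.
\end{equation}
Let $\tilde w$ be its field, and let $z$ and $z+\Delta$ be the values of $x$ at the left and right endpoints of $I'$.
By (i), $\|\tilde w(z)\|\le Cr$.

By (iii), the matrix $(\ip{u_j(z)}{v_l})_{j,l\le k}$ is within $n\beta\le1/2$ of the identity.
Hence there are numbers $|a_j|\le Cr$ such that the field $w=\tilde w-\sum_ja_ju_j$ has $w(z)$ orthogonal to $v_1,\dots,v_k$.
By \eqref{eq:field}, (iii) and $\epsilon/\delta\le1/W\le\beta$, on $x(I')$ we have
\begin{equation}\label{eq:w}
|\ip{\nabla J_p}{w}-1|\le C\beta,\qquad\epsilon\|D\pi\,w\|\le C\beta,\qquad\Lip(w)\le CL/\delta.
\end{equation}
In particular $\ip{\nabla J_p(z)}{w(z)}\ge1/2$, so $\rho\coloneqq\|w(z)\|$ satisfies
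\begin{equation}\label{eq:rho}
(2\cdot3^kN)^{-1}\le\rho\le Cr.
\end{equation}
If $k=n$, then $w(z)=0$ by orthogonality, which is the desired contradiction.
From now on let $k<n$.

\emph{Step 2: motion in the new direction.}
Since $\epsilon\le\delta'$, \eqref{eq:small} gives
\[
\epsilon+\osc_{x(I')}J_p+\int_{I'}\|e+p\|^2dt\le20G^k\delta'.
\]
Put $H=L^{6n+7}G^k\delta'=G^{k+1}\delta'/L$.
By Lemma~\ref{lem:speed}, the hypothesis of Lemma~\ref{lem:young} holds on $I'$ with this $H$.
Moreover, $\En(I')$ and $\int_{I'}\|e+p\|^2dt$ are at most $H$, and $\Lip(w)H\le CM/W$.
Since $\ip{w(z)}{p}=0$, equation \eqref{eq:tilted} gives
\[
\ip{w(x)}{\dot x}=\ip{\nabla J_p(x)}{w(x)}+\ip{D\pi(x)w(x)}{h}+\ip{w(z)}{e}+\ip{w(x)-w(z)}{e+p}.
\]
Integrate over $I'$.
By \eqref{eq:w}, the first two terms contribute at least $(1-C\beta)|I'|$.
The third contributes at least $-\rho\sqrt{\En(I')|I'|}$.
The fourth contributes at least $-\Lip(w)H|I'|$, because $\|x-z\|\le\sqrt{H|I'|}$.
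Now apply Lemma~\ref{lem:young}.
As $C\beta+CLM/W\le1/2$, we obtain
\begin{equation}\label{eq:uphill}
\ip{w(z)}{\Delta}\ge\tfrac12|I'|-\rho\sqrt{\En(I')|I'|}.
\end{equation}
The left side is at most $\rho\sqrt{H|I'|}$, so
\begin{equation}\label{eq:short}
|I'|\le16\rho^2H,\qquad\diam x(I')\le4\rho H.
\end{equation}
Minimizing the right side of \eqref{eq:uphill} over $|I'|$ also gives
\begin{equation}\label{eq:sign}
\ip{w(z)}{\Delta}/\rho^2\ge-\En(I')/2\ge-\delta'/2.
\end{equation}

\emph{Step 3: the next stage.}
Define
\[
v_{k+1}=w(z)/\rho,\qquad u_{k+1}=w/\rho,\qquad p^+=p+v_{k+1}/\rho,\qquad r^+=M\rho.
\]
By \eqref{eq:sign}, $J_{p^+}(x)$ loses at least $\delta'/2=\delta_{k+1}$ over $I'$.
Let $I^+\subset I'$ be a fall of size $\delta_{k+1}$ for $J_{p^+}$.
By \eqref{eq:short}, $\diam x(I^+)\le8\rho M\delta_{k+1}/L\le r^+\delta_{k+1}$, which proves (i).

The first and third bounds in (ii) follow from \eqref{eq:small} and \eqref{eq:rho}.
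For the second, orthogonality gives
\[
\|p^+\|^2|I^+|\le(\|p\|^2+\rho^{-2})|I'|\le8G^k\delta'+16H\le24H\le G^{k+1}\delta_{k+1}.
\]

It remains to check (iii).
By \eqref{eq:short}, $\|u_{k+1}-v_{k+1}\|\le4\Lip(w)H\le CM/W$ on $x(I')$.
Combine this and \eqref{eq:w} for $j=k+1$ with the old bounds (iii) and $1/r\le C/\rho$ for $j\le k$.
For every $j\le k+1$, on $x(I')$,
\begin{align*}
\|u_j-v_j\|&\le CM\beta, & \big|\ip{\nabla J_p}{u_j}-\ip{v_{k+1}}{v_j}/\rho\big|&\le C\beta/\rho,\\
\epsilon\|D\pi\,u_j\|&\le C\beta/\rho, & \delta_{k+1}\Lip(u_j)&\le CL/(W\rho).
\end{align*}
Since $\nabla J_{p^+}=\nabla J_p-v_{k+1}/\rho$, the first line gives $|\ip{\nabla J_{p^+}}{u_j}|\le CM\beta/\rho$.
With $r^+=M\rho$, all four quantities in (iii) are therefore at most $CM^2\beta\le\beta_{k+1}$.
\end{proof}

\section{Convergence with Slowly Increasing Discount Factors}

We now come to the main result.
Recall that $\tau_i=3+\sum_{j<i}\alpha_j$, and put $K\coloneqq18(n+1)^4+1$.

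\begin{thm}\label{thm:main}
Let $\theta_i$ be generated by \eqref{eq:method} under Assumptions~\ref{ass:smooth}--\ref{ass:noise}.
Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] The policy is definable, and
\[
1-\gamma_i\le c\,(\ln\tau_i)^{-K}+\zeta_i
\]
for a constant $c>0$ and numbers $\zeta_i\ge0$ with $\sum_i\alpha_i\zeta_i^2<\infty$.
\item[(b)] The policy is log-linear, and $\gamma_i\to1$.
\item[(c)] $\sum_i\alpha_i(1-\gamma_i)^2<\infty$.
\end{enumerate}
Then, with probability one, $J(\theta_i)$ converges, $\nabla J(\theta_i)/\lambda(\theta_i)\to0$, and all limit points of $\theta_i$ are stationary points of $J$.
In particular, $\nabla J(\theta_i)\to0$ when $q=0$.
\end{thm}

Case (a) is our main contribution.
Case (c) is the usual descent estimate, which we include because it contains Theorem~\ref{thm:nota} and is shown to be sharp in the next section.

\begin{proof}
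Write $\lambda_i=\lambda(\theta_i)$.
Constants may now also depend on $\theta_0$, $B'$ and the schedules.

\emph{Step 1: removing the noise.}
Let $\xi_i=\hat g_i-\hat\nabla(\theta_i,\gamma_i)$, so that $\E[\xi_i|\mathcal F_i]=0$ and $\|\xi_i\|\le C\lambda_i$.
We have
\begin{equation}\label{eq:increment}
\|\theta_{i+1}-\theta_i\|\le B'\alpha_i/\lambda_i.
\end{equation}
Hence $\|\theta_i\|\le C\tau_i$, and $\lambda_{i+1}\le(1+C_2\alpha_i)\lambda_i$ for a constant $C_2\ge0$.
Put $b=C_2+1$, and choose $i_0$ such that $b\alpha_i\le1$ for $i\ge i_0$.
Define
\[
m_{i_0}=0,\qquad m_{i+1}=(1-b\alpha_i)m_i+\alpha_i\lambda_i^{-2}\xi_i,\qquad\mu_i=\lambda_i\|m_i\|.
\]
Since $0\le(1+C_2\alpha_i)(1-b\alpha_i)\le1-\alpha_i$,
\[
\E[\mu_{i+1}^2|\mathcal F_i]\le(1-\alpha_i)\mu_i^2+C\alpha_i^2.
\]
By the supermartingale theorem of \citet{robbins1971}, almost surely $\mu_i^2$ converges and $\sum_i\alpha_i\mu_i^2<\infty$.
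Then $\mu_i\to0$, because $\sum_i\alpha_i=\infty$.
Fix such a sample path.
The points $y_i=\theta_i-m_i$ satisfy
\[
y_{i+1}=y_i+\alpha_i\lambda_i^{-2}\big(\hat\nabla(\theta_i,\gamma_i)+b\lambda_i^2m_i\big).
\]

\emph{Step 2: interpolation.}
Let $x$ be the piecewise linear curve whose $i$th segment runs from $y_i$ to $y_{i+1}$ in time $\alpha_i\lambda_i^{-2}$.
We discard finitely many initial segments whenever needed.
On the $i$th segment,
\begin{equation}\label{eq:close}
\|x-\theta_i\|\le C(\mu_i+\alpha_i)/\lambda_i\le1,\qquad\|\dot x\|\le C\lambda_i.
\end{equation}
Put $\zeta_i=0$ in case (b) and $\zeta_i=1-\gamma_i$ in case (c).
Split the vector given by Lemma~\ref{lem:bias} at $(\theta_i,\gamma_i)$ as $h_i+h_i'$, where $\|h_i'\|\le C\zeta_i$ and
\[
\|h_i\|\le C(\ln\tau_i)^{-K}\ \text{ in (a)},\qquad h_i\to0\ \text{ in (b)},\qquad h_i=0\ \text{ in (c)}.
\]
Set $h=h_i$ on the $i$th segment, and define $e$ by the equation in \eqref{eq:curve}.
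Assumption~\ref{ass:smooth} and \eqref{eq:close} give $\|e\|\le C\lambda_i(\mu_i+\alpha_i+\zeta_i)$ on that segment. Therefore
\begin{equation}\label{eq:energy}
\int\|e\|^2dt\le C\sum_i\alpha_i(\mu_i^2+\alpha_i^2+\zeta_i^2)<\infty.
\end{equation}
We also record that $|J(\theta_i)-J(y_i)|\le C\mu_i\to0$ and that, almost everywhere,
\begin{equation}\label{eq:ascent}
\frac d{dt}J(x)\ge\tfrac12\|\nabla J(x)\|^2-\|D\pi(x)^\top h\|^2-\|e\|^2.
\end{equation}

\emph{Step 3: convergence of the objective.}
Because $J$ is bounded, $J(x)$ converges as soon as $\sup_{t\ge s}[J(x(s))-J(x(t))]$ tends to $0$ as $s$ runs to the end of the curve.
In case (c) this follows from \eqref{eq:energy} and \eqref{eq:ascent}.

In case (a), put $\Gamma_j=2^{2^j}$, and let block $j$ consist of the segments with $\Gamma_j\le\tau_i<\Gamma_{j+1}$.
This block lasts at most $C\Gamma_{j+1}$ and lies in a ball of radius $C\Gamma_{j+1}$ about the origin.
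By Assumption~\ref{ass:smooth} and \eqref{eq:close}, for large $j$ it is an $(N_j,\epsilon_j)$-curve with
\[
N_j=\Gamma_{j+1}^{2q+2},\qquad\epsilon_j=C2^{-jK}.
\]
Since $K=K_0+1$, we have $\lceil\ln N_j\rceil^{K_0}\epsilon_j\le C2^{-j}$.
Apply Proposition~\ref{prop:loss} in each block and add the results.
For $s$ in block $j$ and all $t\ge s$,
\[
J(x(s))-J(x(t))\le C2^{-j}+16^{n+1}\En([s,t]).
\]
By \eqref{eq:energy}, this tends to $0$ as $j\to\infty$, uniformly in $t$.

In case (b), let $V$ be the set of limits of $J$ along sequences on which $\nabla J\to0$.
We claim that $V$ has measure zero.
The identity
\[
\nabla\pi_\theta(a|s)=\pi_\theta(a|s)\Big(\varphi(s,a)-\sum_{a'}\pi_\theta(a'|s)\varphi(s,a')\Big)
\]
shows that $\nabla J$, like $J$, is a polynomial in the action probabilities.
The same polynomials give the objective and gradient of each \emph{restricted} log-linear policy, which uses only a nonempty subset of the actions in each state.
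Suppose that $J(\vartheta_k)\to v$ and $\nabla J(\vartheta_k)\to0$, and pass to a subsequence with $\pi(\vartheta_k)\to\bar\pi$.
For $a,a'$ in the support of $\bar\pi(\cdot|s)$, the numbers $\ip{\vartheta_k}{\varphi(s,a)-\varphi(s,a')}$ converge to $\ln(\bar\pi(a|s)/\bar\pi(a'|s))$.
The range of a linear map on $\R^n$ is closed, so a single $\bar\vartheta$ attains all of these limits.
Thus $\bar\pi$ is a restricted policy at $\bar\vartheta$, and $v$ is a critical value of its objective.
There are finitely many restricted objectives, all $C^\infty$, so Sard's theorem proves the claim.

We finish case (b) by the usual crossing argument \citep[compare][]{tadic2017}.
If $J(x)$ did not converge, we could choose $v\notin V$ and $\eta>0$ such that $J(x)$ falls from $v+\eta$ to $v-\eta$ infinitely often and $\|\nabla J\|\ge\eta$ wherever $|J-v|\le\eta$.
Since $D\pi$ is bounded and $h\to0$, \eqref{eq:ascent} shows that $\En(I)\ge2\eta$ for every sufficiently late such fall $I$.
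This contradicts \eqref{eq:energy}.

In all three cases $J(x)$ converges, and hence so does $J(\theta_i)$.

\emph{Step 4: stationarity.}
Suppose that $\|\nabla J(\theta_i)\|\ge2\eta\lambda_i$ for some $\eta>0$ and infinitely many $i$.
Fix a small $\sigma>0$.
For a large such $i$, choose $k>i$ with $\sigma\le\tau_k-\tau_i\le2\sigma$.
By \eqref{eq:increment}, $\lambda_l/\lambda_i\in[1/2,2]$ for $i\le l\le k$.
By \eqref{eq:increment} and \eqref{eq:close}, the arc of $x$ from $y_i$ to $y_k$ then stays within $C\sigma/\lambda_i$ of $\theta_i$, with $C$ independent of $\sigma$.
If $\sigma$ is small enough, Assumption~\ref{ass:smooth} gives $\|\nabla J\|\ge\eta\lambda_i$ and $\|D\pi\|\le C\lambda_i$ on this arc.
The duration of the arc lies between $\sigma/(4\lambda_i^2)$ and $8\sigma/\lambda_i^2$.
Integrating \eqref{eq:ascent}, and using $h\to0$ and \eqref{eq:energy}, we get
\[
J(y_k)-J(y_i)\ge\eta^2\sigma/8-o(1),
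\]
contrary to Step 3.
So $\nabla J(\theta_i)/\lambda_i\to0$.
The statement about limit points follows from the continuity of $\nabla J/\lambda$.
\end{proof}

\section{Failure of Convergence for General Policies}

Finally, we show that smoothness alone cannot give more than case (c).
Together with that case, the next result identifies exactly which nondecreasing schedules guarantee the conclusion of Theorem~\ref{thm:nota} for all MDPs and all policies in its setting.

\begin{prop}\label{prop:counter}
Let $\alpha_i$ satisfy Assumption~\ref{ass:step}, and let $\gamma_i$ be nondecreasing with $\sum_i\alpha_i(1-\gamma_i)^2=\infty$.
There are an MDP with $T=2$ and a $C^\infty$ policy with $n=1$, satisfying Assumption~\ref{ass:smooth} with $q=0$, for which the exact updates from $\theta_0=0$ have the following properties: $J(\theta_i)$ does not converge, and $\limsup_i|J'(\theta_i)|\ge1$.
\end{prop}
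\begin{proof}
Let $(\mathsf c_k,\mathsf s_k)$, for $k=1,\dots,4$, be the pairs
\[
(\cos\theta,\sin\theta),\quad(-\sin\theta,\cos\theta),\quad(-\cos\theta,-\sin\theta),\quad(\sin\theta,-\cos\theta).
\]
Put $u_k=\frac12+\frac14\mathsf c_k$ and $v_k=\frac12+\frac14\mathsf s_k$.
Then $\sum_ku_kv_k=1$ and, since $\mathsf c_k'=-\mathsf s_k$, also $\sum_kv_ku_k'=-1/8$.

The MDP has nonterminal states $0,\dots,8$, each with two actions, and starts uniformly in $\{0,\dots,4\}$.
In state $k\in\{1,\dots,4\}$ the first action leads to state $k+4$.
In states $0,5,6,7,8$ the first action pays $40$ and ends the episode.
The second action always ends the episode, and all other rewards are zero.
The policy takes the first action with probability $u_k$ in state $k$, $v_k$ in state $k+4$, and $(4+\psi(\theta))/8$ in state $0$, where $\psi:\R\to[-1,1]$ is chosen below.
Then
\[
J=12+\psi,\qquad
\hat\nabla(\theta,\gamma)=\psi'+8\sum_k(\gamma v_ku_k'+u_kv_k')=\psi'(\theta)+1-\gamma.
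\]

Write $\epsilon_i=1-\gamma_i$, which is positive and nonincreasing, and put $\Theta_i=\frac12\sum_{j<i}\alpha_j\epsilon_j$, which tends to infinity.
Define a nonincreasing function $f$ on $[0,\infty)$ by $f=\epsilon_i/2$ on $[\Theta_i,\Theta_{i+1})$.
Then $\int_0^\infty f=\frac14\sum_i\alpha_i\epsilon_i^2=\infty$, so $\sum_jf(j)=\infty$.

Fix a $C^\infty$ function $\chi$ with compact support in $(0,1)$, $0\le\chi\le2$ and $\int\chi=1$.
Set $\psi=0$ on $(-\infty,0]$, and for $j=0,1,\dots$ set $\psi'(\theta)=a_j\chi(\theta-j)$ on $[j,j+1]$, where
\[
a_j=1\ \text{ if }\psi(j)\le0,\qquad a_j=-f(j+1)/2\ \text{ otherwise}.
\]
Then $-1/4\le\psi\le1$ and every derivative of $\psi$ is bounded, so Assumption~\ref{ass:smooth} holds with $q=0$.
Moreover, $\psi'\ge-f$ on $[0,\infty)$, and $a_j=1$ infinitely often because $\sum_jf(j)=\infty$.

If $\theta_i\ge\Theta_i$, then $\psi'(\theta_i)\ge-\epsilon_i/2$, and so $\theta_{i+1}\ge\theta_i+\alpha_i\epsilon_i/2\ge\Theta_{i+1}$.
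By induction, $\theta_i$ increases to infinity, and its increments tend to zero.
The iterates therefore sample the intervals $[j,j+1]$ with $a_j=1$ ever more finely.
On each of these intervals $J$ rises by $1$ and $J'$ reaches $\max\chi\ge1$.
\end{proof}

\section{Conclusions}

Proposition~\ref{prop:loss} shows that, for a definable policy, the loss caused by discounting accumulates at most polylogarithmically in time.
Theorem~\ref{thm:main} uses this to replace the condition $1-\gamma_i=O(\alpha_i)$ by $1-\gamma_i=O((\ln\tau_i)^{-K})$, for sampled as well as exact updates and without a bound on the parameters.
Proposition~\ref{prop:counter} shows that no such result holds for all smooth policies.

These guarantees are asymptotic, and they concern stationarity rather than optimality.
The exponent $K$ is large, and we have not tried to optimize it.
We do not know whether $\gamma_i\to1$ alone suffices for every definable policy, as it does for log-linear policies.

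\end{document}
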